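# Solvability under the Aubin property with exponent 1/2: four degenerate equations, but not five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aubin property keeps an equation solvable under small Lipschitz perturbations. We determine how far this extends to the Hoelder exponent 1/2 for $C^2$ equations in finite dimensions. If the derivative has corank at most four, or if the system is square, then every continuous perturbation of small size $\beta$ leaves a solution within distance $O(\sqrt\beta)$. In corank five this fails. We give five quadratic forms in seven variables whose solution map is globally Hoelder with exponent 1/2, while arbitrarily small affine perturbations have no zero at all. For small Lipschitz perturbations, $C^2$ counterexamples from $\mathbb R^n$ to $\mathbb R^m$ exist exactly when $n>m\ge5$. With three equations, the positive result already fails for every exponent below 1/2, and for exponent 1/2 with $C^{1,1}$ data.

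**Key words.** Hoelder stability, Aubin property, Lyusternik–Graves theorem, quadratic maps, singular solutions, Hopf map.

**Mathematics Subject Classification.** 49J53, 90C31, 58C15, 14P25.

## 1 Introduction

We consider equations

$$f(x)=p,\qquad f:\mathbb R^n\to\mathbb R^m,\quad f(\bar x)=0, \tag{1.1}$$

and their solution map $S=f^{-1}$. In the terminology of Klatte, Kruger and Kummer [11], $S$ has the *Aubin property* $[q]$ at $(0,\bar x)$ if, for some $L>0$,

$$\operatorname{dist}(x,S(p))\le L\,\|p-f(x)\|^q\qquad\text{for all }(p,x)\text{ near }(0,\bar x). \tag{1.2}$$

In [11], this property is characterized for every $q>0$ by descent conditions and iteration schemes. The perturbation theorem of that paper, Proposition 3.5, is restricted to $q=1$. Its part (ii) says that $f(x)+h(x)=0$ has a solution near $\bar x$ whenever the norm $\|h\|_{C^{0,1}}$ (supremum plus Lipschitz rank on a fixed ball) is small. We ask whether this existence statement holds for $q<1$.

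For $f\in C^2$, the first case of interest is $q=1/2$. Indeed, if $\lambda\ne0$ is orthogonal to $\operatorname{Im}Df(\bar x)$, then $\langle\lambda,f(x)\rangle=O(\|x-\bar x\|^2)$. So (1.2) with $q>1/2$ forces $Df(\bar x)$ to be surjective.

**Definition 1.** The solution $\bar x$ is

- *persistent* if there are $c,\rho>0$ such that $f+h$ has a zero whenever $0<\beta\le\rho$ and $h:B(\bar x,c\sqrt\beta)\to\mathbb R^m$ is continuous with $\sup\|h\|\le\beta$;
- *removable* if, on some fixed ball around $\bar x$, there are functions $h$ with arbitrarily small $\|h\|_{C^{0,1}}$ for which $f+h$ has no zero.

These properties exclude each other. The *corank* of $f$ at $x$ is $m-\operatorname{rank}Df(x)$.

**Theorem 1.1.**

*(i) Let $f\in C^2$ and let $S$ have the Aubin property $[1/2]$ at $(0,\bar x)$. If the corank at $\bar x$ is at most 4, or if $n=m$, then $\bar x$ is persistent.*

*(ii) There is a nonempty open set of homogeneous quadratic maps $\mathbb R^7\to\mathbb R^5$ which satisfy (1.2) with $q=1/2$ for all $x$ and $p$, and whose solution $\bar x=0$ is removable by affine perturbations.*

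*(iii) A $C^2$ map $\mathbb R^n\to\mathbb R^m$ with the Aubin property $[1/2]$ at a removable solution exists if and only if $n>m\ge5$.*

*(iv) For each $q\in(0,1/2)$, some $C^2$ map $\mathbb R^4\to\mathbb R^3$ has the Aubin property $[q]$ at a removable solution. For $q=1/2$, there is such a map of class $C^{1,1}$.*

Thus the corank bound, the exponent and the smoothness in (i) are all sharp.

The known existence results use hypotheses of another kind. The theory of 2-regularity requires a regular zero of the quadratic map which describes $f$ on $\ker Df(\bar x)$, see Avakov [5]. Solvability under completely continuous perturbations is derived from normality conditions by Arutyunov and Zhukovskiy [4]. Dontchev [7] assumes $q=1$ and convex solution sets. The recent higher-order perturbation theorem of Roubal [16] assumes acyclic localized solution sets. In (i), the only assumption besides smoothness and the dimension count is the estimate (1.2).

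The closest negative results known to us are in [3], where surjective quadratic maps lose surjectivity under small perturbations. For a quadratic map, surjectivity gives (1.2) at the single point $x=0$. We know of no earlier quadratic example in which (1.2) holds everywhere. For sufficient conditions for (1.2) we refer to [8], and for its relation to openness of semialgebraic maps to [12].

Section 2 reduces the problem to quadratic maps. Section 3 contains the main work: it shows that a quadratic map with at most four components which satisfies (1.2) with $q=1/2$ has a nontrivial zero, is square, or is of Hopf type. Section 4 deduces (i) and gives the examples.

### Notation

Norms are Euclidean, $B(x,r)$ is a closed ball, and $\mathbb S^{n-1}\subset\mathbb R^n$ is the unit sphere. Quadratic maps $Q$ are always homogeneous. We write $\langle\lambda,Q(x)\rangle=x^TA_\lambda x$ with symmetric $A_\lambda$, and $\operatorname{ind}\lambda$ is the number of positive eigenvalues of $A_\lambda$. A homogeneous map is *proper* if it vanishes only at $0$.

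Cohomology has real coefficients unless stated otherwise. The *class* of a continuous map $Z\to\mathbb C\setminus\{0\}$ is the element of $H^1(Z)$ given by its winding numbers. For the standard tools of semialgebraic geometry and topology we refer to [6, 10, 14].

## 2 Reduction to quadratic maps

### 2.1 The reduced map

For $f\in C^2$ and a point $x$, put $K=\ker Df(x)$ and $Y=\operatorname{Im}Df(x)$. The *reduced map* of $f$ at $x$ is

$$Q_x:K\to Y^\perp,\qquad Q_x(u)=\tfrac12\operatorname{pr}_{Y^\perp}D^2f(x)(u,u).$$

**Definition 2.** A quadratic map $Q:\mathbb R^n\to\mathbb R^m$, $m\ge0$, is

- *regular* if, for some $L$, $\operatorname{dist}(x,Q^{-1}(p))\le L\|p-Q(x)\|^{1/2}$ for all $x,p$;
- *essential* if for every $k\ge0$ there are $r,\eta>0$ such that each continuous map on $B(0,r)\subset\mathbb R^k\times\mathbb R^n$ within uniform distance $\eta$ of $(y,x)\mapsto(y,Q(x))$ has a zero.

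Regular maps are open and onto. They remain regular after composition with a linear surjection.

**Lemma 2.1.** *Let $f\in C^2$ and $f(\bar x)=0$.*

*(i) If $S$ has the Aubin property $[1/2]$ at $(0,\bar x)$, then $Q_{\bar x}$ is regular.*

*(ii) If $Q_{\bar x}$ is essential, then $\bar x$ is persistent.*

*Proof.* The map $x\mapsto(\operatorname{pr}_Yf(x),\operatorname{pr}_K(x-\bar x))$ has a local $C^2$ inverse $\varphi$, and

$$f(\varphi(y,u))=(y,g(y,u)),\qquad Dg(0)=0,\qquad g(0,u)=Q_{\bar x}(u)+o(\|u\|^2). \tag{2.1}$$

Hence, uniformly on bounded sets,

$$t^{-2}f(\varphi(t^2y,tu))\to(y,Q_{\bar x}(u))\qquad(t\downarrow0). \tag{2.2}$$

(i) Fix $u\in K$ and $p\in Y^\perp$. Apply (1.2) to the point $\varphi(0,tu)$ and the value $(0,t^2p)$. For small $t$ we obtain $u_t$ with

$$g(0,tu_t)=t^2p,\qquad \|u_t-u\|\le L'\|p-t^{-2}g(0,tu)\|^{1/2},$$

where $L'$ does not depend on $u,p,t$. An accumulation point $u'$ of $u_t$ satisfies $Q_{\bar x}(u')=p$ and the required estimate.

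(ii) Take $r,\eta$ for $k=\dim Y$ and put $t=\sqrt{2\beta/\eta}$. For small $\beta$, the map $t^{-2}(f+h)(\varphi(t^2y,tu))$ is within $\eta$ of the limit in (2.2) on $B(0,r)$, so it has a zero. All points $\varphi(t^2y,tu)$ involved lie within $O(t)$ of $\bar x$. □

### 2.2 A criterion for regularity

We use the following condition on a $C^2$ map at a point $x$:

$$\text{the corank is }0,\quad\text{or it is }1\text{ and }Q_x\text{ takes both signs.} \tag{F}$$

It is invariant under $C^2$ changes of coordinates. If it holds on a compact set, it also holds there for all $C^2$-close maps, because kernel and cokernel vary continuously among matrices of corank one.

**Lemma 2.2.** *Let $m\ge2$, and let $f:\mathbb R^n\to\mathbb R^m$ be proper and positively homogeneous of degree $d\ge2$. Suppose that $f$ is $C^2$ and satisfies (F) on $\mathbb R^n\setminus\{0\}$. Then (1.2) holds with $q=1/d$ for all $x,p$.*

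*Proof.* We first prove (1.2) with $q=1/2$ near a point where (F) holds. Use coordinates as in (2.1). Corank zero is trivial. In corank one, there are $\kappa>0$ and unit vectors $e_\pm\in K$ with $\pm\partial^2_{e_\pm}g\ge\kappa$ near $0$.

Given $(y,u)$ and a target $p=(y',s)$, move first to $(y',u)$. The remaining error $\Delta=s-g(y',u)$ is bounded by a constant times the initial residual. If $\Delta>0$, move along $e_+$ or $-e_+$, choosing the direction in which the derivative of $g$ is nonnegative. Then $g$ reaches $s$ within distance $\sqrt{2\Delta/\kappa}$. If $\Delta<0$, use $e_-$ in the same way.

Now put $\Delta=\|p-f(x)\|$. By compactness of the sphere and homogeneity, there are $L>0$ and $\eta\in(0,1]$ such that $0<\Delta\le\eta\|x\|^d$ implies

$$\operatorname{dist}(x,S(p))\le L\|x\|\,(\Delta/\|x\|^d)^{1/2}\le L\Delta^{1/d}.$$

In particular, the image of $f/\|f\|$ is open and closed in $\mathbb S^{m-1}$, so $f$ is onto. By properness, every $x'\in S(p)$ satisfies $\|x'\|\le C\|p\|^{1/d}$. If $\Delta>\eta\|x\|^d$, then both $\|x\|$ and $\|p\|^{1/d}$ are $O(\Delta^{1/d})$, which gives the estimate in this case too. □

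## 3 Regular quadratic maps with at most four components

The aim of this section is the following result.

**Theorem 3.1.** *Let $Q:\mathbb R^n\to\mathbb R^m$ be quadratic, proper and regular, with $1\le m\le4$ and $n>m$. Then $(n,m)=(4,3)$, and $Q/\|Q\|:\mathbb S^3\to\mathbb S^2$ is a submersion.*

### 3.1 Inverse images of planes

For a two-dimensional subspace $E\subset\mathbb R^m$, identified with $\mathbb C$, put

$$Z(E)=\{x\in\mathbb S^{n-1}\mid Q(x)\in E\}.$$

**Lemma 3.2.** *Let $Q$ be proper and regular. Then no local branch of $\arg Q$ on $Z(E)$ has a local extremum. The class of $Q:Z(E)\to E\setminus\{0\}$ is nonzero, and in particular $H^1(Z(E))\ne0$.*

*Proof.* Let $x\in Z(E)$ and rotate $Q(x)$ slightly in $E$, in either direction. By regularity, the new value has a preimage near $x$. Normalizing this preimage proves the first claim.

The set $Z(E)$ is compact, triangulable and nonempty. If the class were zero, $\arg Q$ would have a global continuous branch, and this branch would attain its maximum. □

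For $m=4$, the set $Z(E)$ is an intersection of two quadrics. The next lemma is an instance of Agrachev's method of computing homology from the index function [1, 2]. For smooth intersections see also [13]. We include a proof because we need singular intersections and real coefficients.

**Lemma 3.3.** *Let $n\ge6$, let $C$ be the unit circle of a plane of multipliers $\lambda$, and let*

$$Z=\{x\in\mathbb S^{n-1}\mid x^TA_\lambda x=0\ \ \forall\lambda\in C\}.$$

*Suppose that $\operatorname{ind}\le n-2$ on $C$, and that each component of $C\cap\{\operatorname{ind}\ge n-3\}$ contains at most one component of $C\cap\{\operatorname{ind}=n-2\}$. Then $\dim H^1(Z)$ equals the number $N$ of components of $C\cap\{\operatorname{ind}=n-2\}$.*

*Proof.* By Alexander duality, $\dim H^1(Z)=\dim H^{n-3}(\mathbb S^{n-1}\setminus Z)$. The set

$$W=\{(\lambda,x)\in C\times\mathbb S^{n-1}\mid x^TA_\lambda x>0\}$$

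is a bundle of open half circles over $\mathbb S^{n-1}\setminus Z$. By semialgebraic triviality, $W$ deformation retracts to the compact set $W_\varepsilon=\{x^TA_\lambda x\ge\varepsilon\}$ for small $\varepsilon>0$.

Let $j(\lambda)$ count the eigenvalues of $A_\lambda$ which are at least $\varepsilon$. The ordered eigenvalues are continuous and semialgebraic. So, for small $\varepsilon$, each open arc of $\{\operatorname{ind}\ge k\}$ meets $\{j\ge k\}$ in exactly one closed arc. If the former set is all of $C$, so is the latter.

The fibre of $W_\varepsilon\to C$ over $\lambda$ deformation retracts to the unit sphere in the sum of these $j(\lambda)$ eigendirections. Thus, for $k\ge1$, the $k$-th direct image sheaf $\mathcal R^k$ is a rank one local system on $\{j=k+1\}$, extended by zero. The Leray spectral sequence gives

$$\dim H^{n-3}(W_\varepsilon)=\dim H^0(C,\mathcal R^{n-3})+\dim H^1(C,\mathcal R^{n-4}).$$

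Since $\operatorname{ind}\lambda+\operatorname{ind}(-\lambda)\le n$, the set $\{j=n-2\}$ is not all of $C$. It consists of $N$ closed arcs, so the first term is $N$.

The second term is the compactly supported $H^1$ of $\{j=n-3\}$ with coefficients in the local system. Suppose first that $\{j\ge n-3\}\ne C$. By hypothesis, all components of $\{j=n-3\}$ are then closed or half-open arcs, and they contribute nothing.

Otherwise $n=6$, $N=0$, and every $A_\lambda$ has inertia $(3,3)$. Let $o_\pm(\theta)$ be continuous orientations of the positive and negative eigenspaces, where $\theta\in\mathbb R$ parametrizes $C$. Then $o_\pm(\theta+\pi)=\epsilon_\pm o_\mp(\theta)$ with signs $\epsilon_\pm$. The orientation $o_+\wedge o_-$ is constant and both dimensions are odd, so $\epsilon_+\epsilon_-=-1$. Hence the local system has monodromy $-1$, and its $H^1$ vanishes. □

### 3.2 At most three components

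*Proof of Theorem 3.1 for $m\le3$.* For $m=1$, a proper form is definite and hence not onto. For $m=2$, Lemma 3.2 gives $H^1(\mathbb S^{n-1})\ne0$, which is false for $n>2$.

Let $m=3$, $n\ge4$ and $\lambda\ne0$. Let $A_\lambda$ have $a$ positive, $b$ negative and $k$ zero eigenvalues. Since $Q$ is onto, $a,b\ge1$. The set $Z(\lambda^\perp)$ is the $k$-fold suspension of $\mathbb S^{a-1}\times\mathbb S^{b-1}$. So Lemma 3.2 leaves two cases:

$$k=0\ \text{ and }\ 2\in\{a,b\},\qquad\text{or}\qquad k=1\ \text{ and }\ 1\in\{a,b\}. \tag{3.1}$$

In the second case we may assume $b=1$. Let $x$ span $\ker A_\lambda$. Since $Q(x)\neq0$, the multiplier $\lambda+\varepsilon Q(x)$ has inertia $(n-1,1)$ for small $\varepsilon>0$. This violates (3.1).

Thus $A_\lambda$ is invertible for all $\lambda\ne0$. Its inertia is then constant, and comparing $\lambda$ with $-\lambda$ gives $a=b=2$. So $n=4$. Since $DQ(x)^T\lambda=2A_\lambda x$, the derivative $DQ(x)$ is onto for all $x\ne0$. By homogeneity, $Q/\|Q\|$ is a submersion on $\mathbb S^3$. □

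### 3.3 Four components

Throughout this subsection we assume that $Q:\mathbb R^n\to\mathbb R^4$ is proper and regular with $n\ge5$. Lemmas 3.5 and 3.6 show that this is impossible, which completes the proof of Theorem 3.1.

**Lemma 3.4.** *$Q$ satisfies (F) at every $x_0\ne0$.*

*Proof.* By Lemma 2.1(i), applied to $Q-Q(x_0)$, the reduced map at $x_0$ is regular. So it suffices to exclude $\operatorname{rank}DQ(x_0)\le2$.

In that case choose coordinates in $\mathbb R^4$ with $Q(x_0)=e_1$ and $\operatorname{Im}DQ(x_0)\subset E=\operatorname{span}\{e_1,e_2\}$. Write $x=tx_0+u$ with $u\in U=\ker DQ_1(x_0)$. We may take $x_0$ to be a unit vector orthogonal to $U$. Then

$$Q(tx_0+u)=\big(t^2+Q_1(u),\ t\ell(u)+Q_2(u),\ Q'(u)\big),$$

where $\ell$ is linear and $Q'=(Q_3,Q_4)$.

The restriction of $Q'$ to $\ker\ell\subset U$ is a linear image of the reduced map, so it is regular. Since $\dim\ker\ell\ge3$, the case $m=2$ shows that it is not proper. Hence some unit vector $u_0\in U$ satisfies $\ell(u_0)=0$ and $Q'(u_0)=0$.

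The set $Z(E)$ is the suspension, with poles $\pm x_0$, of $\{u\in U\mid\|u\|=1,\ Q'(u)=0\}$. Let $\Gamma$ be the component of $u_0$ in the latter set. The suspension of $\Gamma$ is simply connected, so $Q$ has a continuous argument $\theta$ on it.

Since $Q(tx_0+u_0)$ is even in $t$, we have $\theta(x_0)=\theta(-x_0)$. Therefore $\theta$ attains its maximum or its minimum at a point which is not a pole. Near that point, the suspension of $\Gamma$ coincides with $Z(E)$. This contradicts Lemma 3.2. □

#### Five variables

For $n=5$, Lemma 3.4 makes $Q/\|Q\|$ a fold map on $\mathbb{RP}^4$. Obstructions to fold maps on 4-manifolds were studied by Saeki [17]. The quadratic structure allows a direct parity argument.

**Lemma 3.5.** *The case $n=5$ is impossible.*

*Proof.* Put

$$\Sigma=\{([\lambda],[x])\in\mathbb{RP}^3\times\mathbb{RP}^4\mid A_\lambda x=0\}.$$

At a point of $\Sigma$, condition (F) says that $K=\ker DQ(x)$ has dimension two and that $A_\lambda|_K$ is indefinite, hence nondegenerate. A vector orthogonal to the image of $(\mu,v)\mapsto A_\mu x+A_\lambda v$ lies in $K\cap\ker A_\lambda=\{0\}$. So the five equations are transversal, and $\Sigma$ is a closed analytic surface. We compute its Euler characteristic modulo 2 in two ways.

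*The characteristic is odd.* Let $a,b$ be the generators of the mod 2 cohomology of the two factors. The normal bundle of $\Sigma$ is a sum of five line bundles with first Stiefel–Whitney class $a+b$. Hence

$$w_1(\Sigma)=4a+5b+5(a+b)=a,\qquad \chi(\Sigma)\equiv w_1^2[\Sigma]=a^2(a+b)^5[\mathbb{RP}^3\times\mathbb{RP}^4]=1.$$

*The characteristic is even.* For unit representatives $\lambda,x$, the tangent plane of $\Sigma$ is

$$\{(\mu,v)\mid\mu\perp\lambda,\ v\perp x,\ A_\mu x+A_\lambda v=0\}.$$

On it consider the form $B(\mu,v)=v^TA_\lambda v$. It changes sign with $\lambda$ and does not depend on the sign of $x$.

Since the corank is one, $(\mu,v)\mapsto v$ is injective on the tangent plane. Its image $T$ is $A_\lambda$-orthogonal to $K$, and so is $x$. As $A_\lambda|_K$ is nondegenerate, $\mathbb R^5=K\oplus T\oplus\mathbb Rx$. Consequently, the radical of $B$ is the tangent space of $\{[\lambda]\}\times\mathbb P(\ker A_\lambda)\subset\Sigma$.

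This set cannot be a projective plane: it would be a nonorientable component of $\Sigma$ on which $w_1=a$ vanishes. Thus $B$ degenerates exactly along disjoint circles of this form. On each of them, $B$ has rank one and its radical is tangent to the circle. The class $a$ vanishes on such a circle, so it is two-sided, and $b$ takes the value 1 on it.

If $B$ degenerates on a whole component of $\Sigma$, its radical is a line field there, and the component has $\chi=0$. On any other component, analyticity shows that the degenerate set is a semialgebraic set of dimension at most one. So it consists of finitely many circles. Cut along them, which does not change $\chi$. There are two types of pieces.

- *$B$ is indefinite in the interior.* With respect to a Riemannian metric, $B$ has distinct eigenvalues on the whole piece. Pass to the double cover on which the sign of $\lambda$ is fixed. The eigendirection of the larger eigenvalue is a line field there, tangent or normal to each boundary circle. Hence $\chi=0$.
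- *$B$ is definite in the interior.* The condition $B>0$ selects a sign of $\lambda$. So $a=0$ and the piece is orientable. Its characteristic therefore has the parity of the number of boundary circles. This number is even, because $b$ is 1 on each circle and 0 on the whole boundary.

So $\chi(\Sigma)$ is even, a contradiction. □

#### Six or more variables

**Lemma 3.6.** *The case $n\ge6$ is impossible.*

*Proof.* We construct a nowhere vanishing tangent field on the sphere $\mathbb S^2\subset\mathbb R^3=\mathbb R^3\times\{0\}$ in the space of multipliers.

By Lemmas 3.4 and 2.2, all quadratic maps near $Q$ are proper and regular. Symmetric matrices of corank at least two have codimension three. By Bertini's theorem we may therefore assume that $\det A_\lambda=0$, $\lambda\in\mathbb C^3$, is a smooth plane curve of degree $n$. In particular,

$$\det A_\lambda\ \text{ does not vanish identically on any plane in }\mathbb R^3. \tag{3.2}$$

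For $\nu\in\mathbb S^2$, let $\Pi_\nu=\nu^\perp\cap\mathbb R^3$, with unit circle $C_\nu$. Put

$$Z_\nu=Z(\operatorname{span}\{\nu,e_4\}),\qquad G_\nu=\langle\nu,Q\rangle+iQ_4,\qquad\Omega=\{\lambda\mid\operatorname{ind}\lambda\ge n-2\}.$$

The cone $\Omega$ is open and disjoint from $-\Omega$. By Lemma 3.2, the class $c_\nu$ of $G_\nu$ on $Z_\nu$ is nonzero. By Lemma 3.3, every $\Pi_\nu$ therefore meets $\Omega$. Call $\nu$ *exceptional* if $0\in\operatorname{conv}(\Omega\cap\Pi_\nu)$.

*Step 1: the exceptional planes.* If $\nu$ is exceptional, there are $\lambda_1,\lambda_2,\lambda_3\in\Omega\cap\Pi_\nu$ with sum zero. Let $A_{\lambda_k}$ be positive definite on a subspace $V_k$ of codimension two. Then $V_1\cap V_2\cap V_3=\{0\}$, so $n=6$. Moreover, $A_{\lambda_1}$ is negative definite on $V_2\cap V_3$, and similarly for the others. So all three have inertia $(4,2)$.

Along the half circle through the directions $\lambda_1,-\lambda_3,\lambda_2,-\lambda_1$, the index takes the values $4,2,4,2$. On each of the three arcs, the dimensions of the kernels of $A_\lambda$ must add up to at least two. These kernels are eigenspaces of $A_{\lambda_1}^{-1}A_{\lambda_2}$ for distinct eigenvalues. So they span $\mathbb R^6$, and they are mutually orthogonal for all forms of the plane. In suitable coordinates,

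$$x^TA_\lambda x=\sum_{k=1}^3\big(a_k(\lambda)x_k^2+b_k(\lambda)y_k^2\big)\qquad(\lambda\in\Pi_\nu).$$

Exactly two coefficients change sign on each arc, in the direction forced by the index. After numbering, $a_k$ and $b_k$ are thus negative at $\lambda_k$ and positive at the other two $\lambda_l$. We record the consequences:

- All roots of $\det A_\lambda$ on $\Pi_\nu$ are real, and $\operatorname{ind}\le4$ on $C_\nu$.
- $\Omega\cap C_\nu$ consists of three open arcs $I_k$. On $I_k$, all six coefficients have the same strict signs as at $\lambda_k$.
- Consecutive arcs are separated by points of index 2.

By Lemma 3.3, $\dim H^1(Z_\nu)=3$. The function $x_k+iy_k$ does not vanish on $Z_\nu$. Let $\omega_k$ be its class.

*Step 2: one arc carries no winding.* The matrix $(a_k(\lambda_l))$ has zero row sums and positive off-diagonal entries. By the Perron–Frobenius theorem, $\sum r_k^2a_k=0$ for some $r_k>0$. Likewise $\sum s_k^2b_k=0$ for some $s_k>0$. For $\sigma\in\{\pm1\}^3$, the loop

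$$x_k=r_k\cos\theta,\qquad y_k=\sigma_ks_k\sin\theta$$

lies in $Z_\nu$ after normalization, and $\omega_k$ takes the value $\sigma_k$ on it. So the $\omega_k$ form a basis, and we can write $c_\nu=\sum\gamma_k\omega_k$.

Before normalization, $G_\nu$ is a linear combination of $e^{2i\theta}$, $1$ and $e^{-2i\theta}$ on this loop. Hence

$$\textstyle\sum_k\sigma_k\gamma_k\in\{-2,0,2\}\qquad\text{for all }\sigma.$$

If $|\gamma_1|\ge|\gamma_2|\ge|\gamma_3|>0$, then $|\gamma_1|+|\gamma_2|\pm|\gamma_3|$ would be two distinct positive values. So some $\gamma_k$ is zero.

Let $M(\nu)$ be the set of positive multiples of points in those arcs $I_k$ with $\gamma_k\ne0$. If $\gamma_l=0$, then $a_l>0$ on $M(\nu)$. For nonexceptional $\nu$, put $M(\nu)=\Omega\cap\Pi_\nu$. In both cases,

$$0\notin\operatorname{conv}M(\nu). \tag{3.3}$$

*Step 3: local selections.* Fix $\nu$. For $\nu'$ near $\nu$, let $\lambda'$ denote the orthogonal projection of $\lambda\in\Pi_\nu$ onto $\Pi_{\nu'}$. We claim that some $\lambda\in\Pi_\nu$ satisfies $\lambda'\in M(\nu')$ for all $\nu'$ near $\nu$.

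If $\nu$ is not in the closure of the exceptional set, any $\lambda\in\Omega\cap\Pi_\nu$ will do. So let $\nu$ be in this closure. Then $n=6$, and $\operatorname{ind}\le4$ on $C_\nu$ by lower semicontinuity. Using (3.2), choose points $\mu_1,\dots,\mu_N$ with $A_{\mu_k}$ invertible, one in each component of $\Omega\cap C_\nu$.

For $k\ne l$, both arcs of $C_\nu$ between $\mu_k$ and $\mu_l$ contain a root of $\det A_\lambda$. For exceptional $\nu'$ all roots are real. By (3.2) and continuity of roots, both arcs between $\mu_k'$ and $\mu_l'$ therefore contain a root when such a $\nu'$ is near $\nu$. Hence $\mu_k'$ and $\mu_l'$ belong to different arcs of $\Omega\cap C_{\nu'}$, and points of index 2 separate them on both sides. In the limit, points of index at most 2 separate $\mu_k$ and $\mu_l$ on both sides. Lemma 3.3 now gives $\dim H^1(Z_\nu)=N$.

The orthogonal projection onto the negative eigenplane of $A_{\mu_k}$ does not vanish on $Z_\nu$. Let $\zeta_k$ be its class. Choose a neighborhood of $Z_\nu$ in the sphere which deformation retracts to $Z_\nu$ and on which these projections and $G_\nu$ do not vanish. It contains $Z_{\nu'}$ for $\nu'$ near $\nu$, so we obtain a restriction map $H^1(Z_\nu)\to H^1(Z_{\nu'})$.

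By continuity, this map sends $c_\nu$ to $c_{\nu'}$, and it sends $\zeta_k$ to the class defined by $\mu_k'$. For exceptional $\nu'$, the latter class is $\pm\omega_j$, where $I_j$ is the arc containing the direction of $\mu_k'$. Indeed, both projections are homotopy equivalences from $\{x\ne0\mid x^TA_{\mu_k'}x\le0\}$ to a punctured plane.

These arcs are distinct, so the $\zeta_k$ are independent and form a basis of $H^1(Z_\nu)$. Since $c_\nu\ne0$, some $\zeta_k$ has a nonzero coefficient in $c_\nu$. The same coefficient occurs, up to sign, in $c_{\nu'}$. So $\lambda=\mu_k$ proves the claim.

*Step 4.* A partition of unity combines the local selections into a continuous field $v(\nu)\in\operatorname{conv}M(\nu)\subset\Pi_\nu$. By (3.3) it never vanishes. No such tangent field exists on $\mathbb S^2$. □

## 4 Persistent and removable solutions

### 4.1 Persistence

By Lemma 2.1, part (i) of Theorem 1.1 follows from the next statement.

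**Proposition 4.1.** *A regular quadratic map $Q:\mathbb R^n\to\mathbb R^m$ is essential if $m\le4$ or $n\le m$.*

*Proof.* We use induction on $n+m$. For $m=0$, the claim is Brouwer's theorem. Let $m\ge1$. Since $Q$ is onto, $n\ge m$.

Suppose that $Q(x_0)=0$ for some $x_0\ne0$. If $DQ(x_0)=0$, then $Q$ is invariant under translation along $x_0$. Its restriction to $x_0^\perp$ is regular, hence essential by induction, and so $Q$ is essential.

If $DQ(x_0)$ has rank $r\ge1$, the reduced map at $x_0$ acts from $\mathbb R^{n-r}$ to $\mathbb R^{m-r}$. It is regular by Lemma 2.1(i), hence essential by induction. It is also the reduced map of $\mathrm{id}_{\mathbb R^k}\times Q$ at $(0,x_0)$. By Lemma 2.1(ii), this zero is persistent for every $k$. So $Q$ is essential.

Now let $Q$ be proper. On the unit sphere, $\mathrm{id}_{\mathbb R^k}\times Q$ represents the $k$-fold suspension of $Q/\|Q\|$. It suffices to show that none of these maps is null-homotopic.

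For $n=m$ we use the theorem of Gamboa and Ronga [9]: the Jacobian determinant of an open polynomial map $\mathbb R^m\to\mathbb R^m$ does not change sign. As $Q$ is onto, counting the preimages of a regular value shows that its degree is nonzero. Suspension preserves the degree.

For $n>m$, Theorem 3.1 shows that $Q/\|Q\|:\mathbb S^3\to\mathbb S^2$ is a fibre bundle with compact one-dimensional fibres. By the homotopy sequence, it induces an isomorphism on $\pi_3$. So it generates $\pi_3(\mathbb S^2)$, and its suspensions generate $\pi_{k+3}(\mathbb S^{k+2})=\mathbb Z_2$ for $k\ge1$. □

### 4.2 Five quadratic equations

Write $x=(z,w,\zeta,s)\in\mathbb C^3\times\mathbb R=\mathbb R^7$. Define maps into $\mathbb R\times\mathbb C^2=\mathbb R^5$ by

$$Q^\delta(x)=\begin{pmatrix}|z|^2+|w|^2-\delta(|\zeta|^2+s^2)\\ isz-w\bar\zeta\\ z\zeta-isw+z^2\end{pmatrix},\qquad Jx=\begin{pmatrix}0\\z\\w\end{pmatrix}. \tag{4.1}$$

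**Theorem 4.2.** *For every sufficiently small $\delta>0$, the following holds.*

*(i) If $0<\tau<\varepsilon^2$, then $Q^\delta(x)+\varepsilon Jx=\tau e_1$ has no solution.*

*(ii) All quadratic maps $Q$ in a neighborhood of $Q^\delta$ are regular. Moreover, for some $\kappa>0$ they satisfy*

$$\|Q(x)+\varepsilon Jx-\tfrac12\varepsilon^2e_1\|\ge\kappa\,(\|x\|^2+\varepsilon^2)\qquad\text{for all }x,\varepsilon. \tag{4.2}$$

This proves Theorem 1.1(ii).

*Proof.* Introduce the quaternions $\xi=z+wj$ and $v=is+\zeta j$, where $v$ is purely imaginary. With $R(\xi)=z^2j$ we have

$$Q^\delta(\xi,v)=\big(|\xi|^2-\delta|v|^2,\ \xi v+R(\xi)\big),\qquad|R(\xi)|\le|\xi|^2,\qquad\|DR(\xi)\|\le2|\xi|.$$

*Absence of solutions.* Let $0<\delta<1$ and $Q^\delta(x)+\varepsilon Jx=\tau e_1$. Then $\xi(\varepsilon+v)=-R(\xi)$.

If $\xi=0$, then $\tau=-\delta|v|^2\le0$. If $\xi\ne0$, taking norms gives $\varepsilon^2+|v|^2\le|\xi|^2$. Hence $\tau=|\xi|^2-\delta|v|^2$ is positive and at least $\varepsilon^2$.

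This proves (i), and the case $\varepsilon=\tau=0$ shows that $Q^\delta$ is proper. So the quadratic map $(x,\varepsilon)\mapsto Q^\delta(x)+\var�epsilon Jx-\frac12\varepsilon^2e_1$ is proper on $\mathbb R^8$. Compactness of the sphere gives (4.2) for all $Q$ near $Q^\delta$.

By Lemma 2.2 and the stability of (F), it remains to verify (F) for $Q^\delta$ at all $x\ne0$. We write tangent vectors as $(a,b)$, with $b$ purely imaginary.

*The region $|v|>4|\xi|$.* The operator $Ma=av+DR(\xi)a$ is invertible, with $\|M^{-1}\|\le(|v|-2|\xi|)^{-1}$. So the quaternion component of $DQ^\delta$ is onto. It annihilates

$$(a,b)=\big(\xi-2M^{-1}R(\xi),\ -v\big).$$

Since $|2M^{-1}R(\xi)|\le|\xi|$, the real component of $DQ^\delta$ takes the value $2\langle\xi,a\rangle+2\delta|v|^2>0$ on this vector. Thus the corank is zero for every $\delta>0$.

*The region $|v|\le4|\xi|$.* By homogeneity we may assume $|\xi|=1$. The region is then compact, so it suffices to verify (F) for $\delta=0$.

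The image of $DQ^0$ contains $\{0\}\times\xi^\perp$ and a vector with nonzero real component. So the corank is at most one. Suppose it is one. Then the cokernel is spanned by a vector $\lambda=(\lambda_0,\xi)$. Since $Q^0(\xi,v)$ lies in the image of the derivative,

$$\lambda_0=-\langle\xi,R(\xi)\rangle=-\operatorname{Re}(z^2\bar w).$$

The kernel is three-dimensional and is given by

$$a\perp\xi,\qquad\xi b=-av-DR(\xi)a.$$

As $a$ determines $b$, every $a\in\xi^\perp$ occurs. Right multiplication by an imaginary quaternion is skew-symmetric. Hence

$$\langle\xi,ab\rangle=-\langle\xi b,a\rangle=\langle DR(\xi)a,a\rangle.$$

With $a=a_1+a_2j$, the reduced form therefore equals

$$\langle\lambda,Q^0(a,b)\rangle=\operatorname{Re}\big(\bar wa_1^2+2za_1\bar a_2\big)+\lambda_0|a|^2,\qquad a\in\xi^\perp. \tag{4.3}$$

If $z=0$, then $\lambda_0=0$, and (4.3) takes both signs on $\{a_2=0\}\subset\xi^\perp$.

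Let $z\ne0$. The first term of (4.3) is the real part of a complex quadratic form in $(a_1,\bar a_2)$. As a real form it has eigenvalues $\pm\sigma_1,\pm\sigma_2$, where $\sigma_1\ge\sigma_2$ are the singular values of $\begin{pmatrix}\bar w&z\\z&0\end{pmatrix}$. On the unit sphere of any hyperplane, it thus takes a value $\ge\sigma_2$ and a value $\le-\sigma_2$.

From $\sigma_1\sigma_2=|z|^2$ and $\sigma_1^2+\sigma_2^2=|w|^2+2|z|^2$ we obtain

$$\sigma_2^2+|w|\sigma_2=|z|^2.$$

On the other hand, $t=|z|^2|w|$ satisfies

$$t^2+|w|t=|z|^2(1-|z|^4)<|z|^2.$$

Hence $\sigma_2>t\ge|\lambda_0|$, and (4.3) takes both signs. □

**Comments:**

(a) Without the term $z^2$, the map (4.1) is, up to scaling, the quaternionic Hopf map restricted to a hyperplane. The perturbation corresponds to moving this hyperplane off the origin. The term $z^2$ makes the restriction regular: (4.3) is half the Hessian of $\operatorname{Re}(z^2\bar w)/|\xi|^2$, and this Hessian is everywhere indefinite. The idea of obtaining such homogeneous saddle functions from cubic forms comes from the theory of singular solutions of elliptic equations, see [15].

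(b) By Theorem 5.7 of [11], Procedure S2 of that paper is applicable to $Q^\delta$ with $q=1/2$, for all initial points and targets near the origin. By (4.2), an affine error of order $\varepsilon$ in the data can prevent every method from reducing the residual below $\kappa\varepsilon^2$.

(c) Appending components $y_1y_2$ in new variables gives regular quadratic examples of every corank $m\ge5$.

### 4.3 The exact dimensions

Let $H(z,w)=(|z|^2-|w|^2,\ 2z\bar w)$ be the complex Hopf map. It is proper and is a submersion off the origin.

*Proof of Theorem 1.1(iii).* The Aubin property implies $n\ge m$ by Sard's theorem. So part (i) gives necessity.

For sufficiency consider

$$Q(z,w,\zeta)=(H(z,w),\zeta^2),\qquad Q:\mathbb R^6\to\mathbb R^5.$$

Both factors are regular by Lemma 2.2, and hence so is $Q$. On the sphere, $Q$ represents the double suspension of the Hopf class, followed by a self-map of $\mathbb S^4$ of degree two. Since the first class is a suspension, the composition is twice that class. It is therefore zero in $\pi_5(\mathbb S^4)=\mathbb Z_2$.

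Thus, after smoothing, there is a compactly supported $C^\infty$ map $h$ such that $Q+h$ has no zero. Put $h_\varepsilon(x)=\varepsilon^2h(x/\varepsilon)$. Then $Q+h_\varepsilon$ has no zero either, and $\|h_\varepsilon\|_{C^{0,1}}=O(\varepsilon)$.

For general $n>m\ge5$, take $f(x,y,y')=(Q(x),y)$ with $y\in\mathbb R^{m-5}$ and $y'\in\mathbb R^{n-m-1}$. □

**Remark 4.3.** The same extension of (4.1) shows that affine perturbations suffice whenever $m\ge5$ and $n\ge m+2$. We do not know whether they suffice for $n=m+1\ge6$.

### 4.4 The exponent and the smoothness

*Proof of Theorem 1.1(iv).* For $x=(z,y,s)\in\mathbb C\times\mathbb R^2$ and $r=\|x\|$, define

$$w(x)=r-2s^2/r+iy,\qquad w(0)=0,\qquad f(x)=H(z,w(x)).$$

If $z=y=0$, then $w=-|s|$. Hence $f$ is proper, and $H(z,w(x)-\varepsilon)$ has no zero for $\varepsilon>0$. The difference of these two maps is

$$h_\varepsilon(x)=\big(2\varepsilon\operatorname{Re}w(x)-\varepsilon^2,\ -2\varepsilon z\big).$$

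Since $w$ is Lipschitz, $\|h_\varepsilon\|_{C^{0,1}}=O(\varepsilon)$ on the unit ball. So the origin is removable. The map $f$ is smooth off the origin and positively homogeneous of degree two, so $f\in C^{1,1}$.

We verify (F) for $x\ne0$. Since

$$\partial_s\operatorname{Re}w=(s/r)(2s^2/r^2-3),$$

the map $x\mapsto(z,w)$ is a local diffeomorphism where $s\ne0$. The corank is zero there. It is also zero where $s=z=0$, because then $w\ne0$ and $\partial_y|w|^2=4y\neq0$.

Let $s=0$ and $z\ne0$, so that $w\ne0$. Use local coordinates $(|z|^2,\arg(z\bar w),|w|^2)$ in the target and $(|z|^2,\arg(z\bar w),y,s)$ in the source. Then $f$ preserves the first two coordinates, and the third is

$$|w|^2=|z|^2+2y^2-3s^2+4s^4/r^2.$$

The corank is positive only for $y=0$. There it is one, with reduced form $2y^2-3s^2$. So (F) holds, and Lemma 2.2 gives the Aubin property $[1/2]$.

For $q<1/2$ put $d=1/q$ and $\psi(x)=\|x\|^{d/2-1}x$. This map is locally Lipschitz and is a diffeomorphism off the origin. Thus $f\circ\psi$ is proper and satisfies (F) there. It is homogeneous of degree $d>2$, so it belongs to $C^2$. Lemma 2.2 gives the Aubin property $[q]$, and the perturbations $h_\varepsilon\circ\psi$ remove the solution. □
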